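# A spectral local lemma for selective support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the selective classification problem of Seref, Kundakcioglu, Prokopyev and Pardalos: given $n$ labeled sets of $t$ pattern vectors, keep one vector per set so that a hyperplane separates the two classes with a large margin. We obtain guarantees for this $\mathcal{NP}$-hard problem in terms of the largest eigenvalue $D$ of the kernel matrix. Suppose that each set is orthonormal, with arbitrary angles between different sets. If $D\le 2^{t-36}/t^8$, then every labeling is separable, whatever the number of sets and the dimension, and a randomized algorithm finds a separating selection in expected polynomial time. Separability is already $\mathcal{NP}$-hard for $D=O(2^t/t)$. For orthonormal sets in $\mathbb R^d$ with $D\le e^{at}$ and fixed $0<a<\ln 2$, the worst-case margin is $(\Phi^{-1}(e^{-a})+o(1))/\sqrt d$ as $t\to\infty$, where $\Phi$ is the normal distribution function. The guarantees extend to arbitrary unit vectors, with the exponent $t$ divided by the largest eigenvalue within a set. They follow from our main theorem, an algorithmic local lemma for Gaussian measure that assumes no independence. An eigenvalue replaces the degree of the dependency graph, provided that the bad events remain sufficiently unlikely after a small enlargement.

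**Keywords** Classification · Support vector machines · Lovász local lemma · Randomized algorithms

## 1 Introduction

A support vector machine (SVM) separates two classes of pattern vectors by the hyperplane of largest margin (Vapnik 1995). Training is a convex problem, and the data enter it only through the kernel matrix of inner products. Seref et al. (2009) proposed a *selective* SVM, in which each training example is a set of $t$ vectors and the classifier keeps one of them. The input is that of multiple instance learning (Dietterich et al. 1997; Andrews et al. 2003), but a choice is made in both classes. They proved that the problem is $\mathcal{NP}$-hard and developed heuristics from a convex surrogate. Since selection can raise accuracy even when labels carry no information, they corrected their results on neural data by a baseline computed from random labels.

That work leaves two related questions. On which data can a separating selection be found efficiently, with a guarantee? And how much margin does the freedom to select produce by itself? In this study we address both through the largest eigenvalue $D$ of the kernel matrix.

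To compare with earlier methods, suppose that each set is orthonormal. A random hyperplane works with positive probability when $n<2^t$. Rado's theorem (Rado 1942) gives a linearly independent selection when $D\le t$, and the selector theorem of Bownik and Londner (2019) gives a well-conditioned one when $D$ is at most a small multiple of $t$. Neither can handle more sets than dimensions. When all pattern vectors are signed coordinate vectors, separation through the origin is the $t$-SAT problem, and $D$ is the largest number of occurrences of a variable. In this special case the local lemma of Erdős and Lovász (1975) reaches $D$ of order $2^t/t$. The bound is algorithmic (Moser 2009; Moser and Tardos 2010) and of optimal order (Gebauer et al. 2016).

For general pattern vectors, the events that a random hyperplane fails on the various sets are typically all dependent. The dependency graph is then complete, and the local lemma gives no more than the union bound. Its extensions to subspaces (Ambainis et al. 2012) and to resampling oracles (Harvey and Vondrák 2015) also rest on a sparse graph.

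Our main result is a local lemma without a graph. Let a centered Gaussian vector have unit variances and a covariance matrix of norm $D$. Divide its coordinates into blocks of size $t$, and attach a bad event to each block. Suppose that each bad event, enlarged by $\eta\le1$ in every coordinate, has probability at most $p\le e^{-2}$. We prove that all bad events can be avoided if
$$p\,\ln^3(1/p)\;t\,D\le 2^{-33}\eta^4 .$$
For events that each depend on $t$ independent variables, with each variable used at most $D$ times, the classical condition is $e\,p\,t\,D\le1$. The new condition is also linear in $tD$, and it involves neither the number of events nor the dimension. To our knowledge, no local lemma under such a hypothesis was known.

For orthonormal sets, this raises the range of guaranteed separability from $D\le t$ to $D\le2^{t-36}/t^8$, which is within a factor $O(t^7)$ of the best possible. It also determines the worst-case margin, including its leading constant, when $D$ grows exponentially in $t$. The results concern large sets. We have not optimized the constants, and the selection guarantee is vacuous for $t<88$.

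Section 2 reviews the selective SVM and fixes notation. In Sect. 3 we derive the limits set by satisfiability. The local lemma is proved in Sect. 4 and turned into selection methods in Sect. 5. Section 6 shows that the guarantees are asymptotically sharp, and Sect. 7 concludes.

## 2 Selective support vector machines

An instance consists of sets $X_i=\{x_{i,1},\dots,x_{i,t}\}$ in $\mathbb R^d$ with labels $y_i\in\{1,-1\}$, for $i=1,\dots,n$. Repeated vectors are allowed. **Throughout, all pattern vectors have unit length.** This is automatic for the Gaussian kernel, where $\mathbb R^d$ may be taken to be the span of the feature vectors. The hard selection problem is
$$\min\ \tfrac12\|w\|^2\quad\text{subject to}\quad\max_{k}\ y_i(\langle w,x_{i,k}\rangle+b)\ge1,\qquad i=1,\dots,n.\tag{1}$$
The vector selected from $X_i$ is one that attains the maximum. The *margin* of the instance is
$$\rho=\sup_{\|w\|=1,\ b\in\mathbb R}\ \min_i\ \max_k\ y_i(\langle w,x_{i,k}\rangle+b),$$
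and the instance is *separable* if $\rho>0$.

Let $A_i$ be the $t\times d$ matrix with rows $x_{i,k}$, and let $P_i$ be the orthogonal projection onto the span of $X_i$. We use two parameters:
$$D=\Big\|\sum_{i=1}^nA_i^{T}A_i\Big\|,\qquad\Lambda=\max_i\|A_iA_i^T\|.\tag{2}$$
Thus $D$ is the largest eigenvalue of the kernel matrix of all $nt$ vectors, and $\Lambda$ is the largest eigenvalue of any of its $n$ diagonal blocks. We have $1\le\Lambda\le t$ and $\Lambda\le D\le nt$. The sets are orthonormal exactly when $\Lambda=1$.

The letter $g$ denotes a standard Gaussian vector. We need three known facts.

* **(G1)** A convex set at distance $R$ from the origin has Gaussian measure at most $e^{-R^2/2}$. For $R>0$ this holds because the set lies in a halfspace at distance $R$.
* **(G2)** If $F$ is 1-Lipschitz, then $\mathbb E\,e^{s(F(g)-\mathbb EF(g))}\le e^{s^2/2}$ for all real $s$ (Boucheron et al. 2013, Theorem 5.5).
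* **(G3)** If $Z_1,\dots,Z_t$ are jointly Gaussian standard normal variables whose covariance matrix has norm at most $\Lambda$, then $\mathbb P(\max_kZ_k\le u)\le\Phi(u)^{t/\Lambda}$. This is the Brascamp–Lieb inequality in the form of Chen et al. (2015, Theorem 1(i)), applied to indicator functions.

Running times refer to exact real arithmetic with access to standard normal samples.

## 3 A combinatorial limit on separability

We begin with the range of $D$ in which a guarantee is possible at all.

**Definition 3.1** (Separability threshold) Let $D^*(t)$ be the supremum of the numbers $D_0$ such that every instance with orthonormal sets of size $t$ and $D\le D_0$ is separable, for all $n$, all $d$ and all labels.

If $D\le t$, then comparing trace and norm shows that any $m$ of the sets span a space of dimension at least $mt/D\ge m$. By Rado's theorem some selection is linearly independent, and hence separable. Therefore $D^*(t)\ge t$.

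An upper bound follows from known results on satisfiability. Let $f(s)$ be the largest integer such that every formula with $s$ distinct variables per clause, and at most $f(s)$ occurrences of each variable, is satisfiable. For $s\ge3$, satisfiability with at most $f(s)+1$ occurrences is $\mathcal{NP}$-complete (Kratochvíl et al. 1993). Moreover, $f(s)=(2/e+o(1))2^s/s$ (Gebauer et al. 2016, Theorem 1.1).

**Theorem 3.2** *Let $t=sm$ with integers $s\ge3$ and $m\ge1$. Among instances with $\Lambda=m$ and $D\le2m(f(s)+1)$, some are not separable, and deciding separability is $\mathcal{NP}$-hard.*

*Proof* Take a formula with at most $f(s)+1$ occurrences per variable. Represent the $j$th variable by $e_j$ and its negation by $-e_j$. For each clause, let $X$ consist of its literals, each repeated $m$ times. Include $X$ with label $1$ and $-X$ with label $-1$. Then $\Lambda=m$, and $\sum_iA_i^TA_i$ is diagonal with entries at most $2m(f(s)+1)$.

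A hyperplane $(w,b)$ correctly classifies a vector from each of $X$ and $-X$ exactly when $\max_{x\in X}\langle w,x\rangle>|b|$. If this holds for every clause, the signs of the coordinates of $w$ satisfy the formula. Conversely, a satisfying assignment $w\in\{1,-1\}^d$ works with $b=0$. □

**Corollary 3.3** $t\le D^*(t)\le(4/e+o(1))\,2^t/t$.

## 4 A spectral local lemma

This section does not involve labels. Let $B_1,\dots,B_n\subseteq\mathbb R^t$ be Borel sets. We seek a vector $w$ with $A_iw\notin B_i$ for every $i$. Write
$$B_i^\eta=\{z\in\mathbb R^t:\operatorname{dist}_\infty(z,B_i)\le\eta\}.$$
For Lemmas 4.1–4.5 and Theorem 4.6, fix $0<\eta\le1$, $0<\theta<1$ and positive numbers $p_i$ such that
$$\mathbb P(A_ig\in B_i^\eta)\le p_i,\qquad q_i:=p_i^{1-\theta}\le1/e,\tag{3a}$$
$$\Big\|\sum_{i=1}^nq_i\ln(1/q_i)\,A_i^TA_i\Big\|\le2^{-31}\,\frac{\theta^2\eta^4}{t}.\tag{3b}$$
Put $S=\sum_iq_i$ and $q_{\min}=\min_iq_i$, and define positive parameters by
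$$\lambda_i^2=\frac{8\ln(1/q_i)}{\theta},\qquad\tau_i=\frac{\eta^2}{2^{14}\lambda_i^2},\qquad\delta_i^2=\frac{2^{11}q_i}{\theta\eta^2}.\tag{4}$$
Since $\|A_i^TA_i\|\ge1$, condition (3b) gives $q_i\le2^{-31}\theta^2\eta^4$. In particular, $\delta_i<1$.

The usual proof of the local lemma shows that a bad event stays unlikely when we condition on avoiding the others. That statement is false here. Take $t=1$ and the events $\langle e_j,g\rangle\le-a$ for $j=1,\dots,d$, together with $d^{-1/2}\sum_j\langle e_j,g\rangle\ge a$. Then $D=2$, and (3) holds for a large constant $a$. But once the first $d$ events are excluded, the coordinates are independent with positive mean. The conditional probability of the last event therefore tends to 1 as $d\to\infty$.

We start instead from the resampling algorithm and the entropy counting of Moser (2009) and Moser and Tardos (2010). The difficulty is that resampling one set disturbs every other set, and we cannot afford to test them all again. We therefore track the disturbances approximately, and we test a set again only when they may have accumulated. We also resample slightly after every *successful* test. This is what bounds the number of repeated tests independently of $n$.

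### 4.1 Partial resampling

A *schedule* is a fixed sequence $(i_1,\beta_1),\dots,(i_m,\beta_m)$ of set indices and strengths $0<\beta_l\le1$. Given $\omega=(g_0,\dots,g_m)\in(\mathbb R^d)^{m+1}$, put $w_0=g_0$. For $l\ge1$, with $P=P_{i_l}$ and $\varphi=2\arctan\beta_l$, put
$$w_l=(I-P)w_{l-1}+P(\cos\varphi\;w_{l-1}+\sin\varphi\;g_l),\tag{5a}$$
$$\zeta_l=(I-P)g_l+P(\sin\varphi\;w_{l-1}-\cos\varphi\;g_l).\tag{5b}$$
The vector $\zeta_l$ records what step $l$ discards. A step of strength 1 replaces $Pw_{l-1}$ entirely.

**Lemma 4.1** *For every schedule the following hold.*

1. *The map $\omega\mapsto(w_m,\zeta_1,\dots,\zeta_m)$ is orthogonal. If $\beta_l=1$, then $A_{i_l}\zeta_l=A_{i_l}w_{l-1}$.*
2. *For $x\in\mathbb R^d$ and $l'<l$, the linear functional $\omega\mapsto\langle x,w_l-w_{l'}\rangle$ has norm at most $2\big(\sum_{j=l'+1}^l\beta_j^2\|P_{i_j}x\|^2\big)^{1/2}$.*
3. $\sum_{l=1}^m\beta_l^2\|P_{i_l}w_{l-1}\|^2\le2\|\omega\|^2$.

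*Proof* Each map $(w_{l-1},g_l)\mapsto(w_l,\zeta_l)$ is orthogonal, and $\beta_l=1$ means $\varphi=\pi/2$. This proves item 1. In particular, both $\sum_l\|g_l\|^2$ and $\sum_l\|\zeta_l\|^2$ are at most $\|\omega\|^2$.

From $\cos\varphi=(1-\beta_l^2)/(1+\beta_l^2)$ and $\sin\varphi=2\beta_l/(1+\beta_l^2)$ we obtain
$$w_l-w_{l-1}=\beta_lP(g_l-\zeta_l),\qquad\beta_lPw_{l-1}=\frac{1+\beta_l^2}2P\zeta_l+\frac{1-\beta_l^2}2Pg_l.$$
For item 2, sum the first identity and apply the Cauchy–Schwarz inequality to the $g$ terms and the $\zeta$ terms separately. The second identity is a convex combination, so $\beta_l^2\|Pw_{l-1}\|^2\le\|\zeta_l\|^2+\|g_l\|^2$. Summing gives item 3. □

The first identity is a discrete form of the forward–backward decomposition of Lyons and Zheng (1988).

### 4.2 Tracking the inner products

We combine dyadic chaining with the perceptron argument of Novikoff (1962). Give each pair $(i,k)$ a strictly increasing *clock*
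$$c_{i,k}(l)=\frac1{\tau_i}\sum_{j=1}^l\beta_j^2\Big(\|P_{i_j}x_{i,k}\|^2+\frac1d\Big).\tag{6}$$
The *level* of time $l\ge1$ for this pair is the least integer $r\ge0$ such that the interval $(c_{i,k}(l-1),c_{i,k}(l)]$ contains a multiple of $2^{-r}$. Time 0 has level 0. These intervals are disjoint, so
$$\#\{1\le l\le m:\ l\text{ has level }r\text{ for }(i,k)\}\le2^rc_{i,k}(m).\tag{7}$$

If $l$ has level $r\ge1$, its *parent* $\pi(l)$ is the latest earlier time of level less than $r$. The interval $(c_{i,k}(\pi(l)),c_{i,k}(l)]$ contains no multiple of $2^{1-r}$, so its length is less than $2^{1-r}$. By Lemma 4.1(2),
$$\langle x_{i,k},w_l-w_{\pi(l)}\rangle=\sigma_{i,r}\langle u,\omega\rangle,\qquad\sigma_{i,r}=\sqrt{8\tau_i}\;2^{-r/2},\quad\|u\|\le1.\tag{8}$$
The vector $u$ is determined by the first $l$ steps of the schedule and is supported on the blocks $g_0,\dots,g_l$.

We maintain numbers $z_{i,k}(l)$, and a single *predictor* $h$ of $\omega$ that is shared by all pairs and starts at 0. After step $l$, the pairs are processed in lexicographic order. At a time of level 0, including time 0, we set $z_{i,k}(l)=0$. At a time of level $r\ge1$, we take $u$ from (8), put $\mu=\lambda_i\sqrt r$, and repeat the following *comparison* until it accepts:

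* If $\langle u,\omega-h\rangle>\mu$, replace $h$ by $h+\mu u$.
* If $\langle u,\omega-h\rangle<-\mu$, replace $h$ by $h-\mu u$.
* Otherwise *accept*, and set $z_{i,k}(l)=z_{i,k}(\pi(l))+\sigma_{i,r}\langle u,h\rangle$.

The first two outcomes are called *corrections*.

The schedule and the list of outcomes determine every $u$, $h$ and $z_{i,k}(l)$. Call $\omega$ *consistent* with a schedule and a list if it produces that list when the schedule is held fixed. Each outcome confines $\omega$ to a halfspace or a slab, so the consistent vectors form a convex set.

**Lemma 4.2** *The comparisons always terminate, and every consistent $\omega$ satisfies the following.*

1. *The sum of $r\lambda_i^2$ over all corrections is at most $\|\omega\|^2$. Here $i$ and $r$ are the set index and level of the correction.*
2. *If none of the times $l'+1,\dots,l$ has level 0 for $(i,k)$, then*
$$\big|\langle x_{i,k},w_l-w_{l'}\rangle-(z_{i,k}(l)-z_{i,k}(l'))\big|\le\eta/4.$$

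*Proof* A correction decreases $\|\omega-h\|^2$ by $2\mu|\langle u,\omega-h\rangle|-\mu^2\|u\|^2\ge\mu^2$. This proves termination and item 1.

Let $l_0$ be the latest time of level 0 with $l_0\le l$. The chain $l,\pi(l),\pi(\pi(l)),\dots$ has strictly decreasing levels and ends at $l_0$. When a link of level $r$ was accepted, its increment was recorded with error at most $\sigma_{i,r}\lambda_i\sqrt r$. Since $\sum_{r\ge1}\sqrt r\,2^{-r/2}<5$,
$$|\langle x_{i,k},w_l-w_{l_0}\rangle-z_{i,k}(l)|\le\frac{\sqrt8\,\eta}{128}\sum_{r\ge1}\sqrt r\,2^{-r/2}\le\frac\eta8.$$
The same estimate holds at time $l'$, with the same $l_0$. Subtracting proves item 2. □

### 4.3 The algorithm

Step $l$ of the algorithm is a *visit* to a set $i=i_l$. The visit is *near* if $A_iw_{l-1}\in B_i^\eta$, and *clear* otherwise. Set $i$ is *certified at time $l$* if all of the following hold.

* (C1) It has been visited. Let $j\le l$ be its last visit.
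* (C2) Visit $j$ was clear.
* (C3) For every $k$, none of the times $j,\dots,l$ has level 0 for $(i,k)$.
* (C4) For every $k$, $|z_{i,k}(l)-z_{i,k}(j-1)|\le3\eta/4$.

---

**Algorithm 1** Monitored resampling

1. Draw a standard Gaussian $g_0$. Set $w_0\Leftarrow g_0$, $h\Leftarrow0$ and $l\Leftarrow0$.
2. **while** some set is not certified at time $l$ **do**
   * Let $i$ be the least index of such a set. Set $l\Leftarrow l+1$ and $i_l\Leftarrow i$.
   * **if** $A_iw_{l-1}\in B_i^\eta$ **then** $\beta_l\Leftarrow1$ **else** $\beta_l\Leftarrow\delta_i$.
   * Draw an independent standard Gaussian $g_l$ and compute $w_l$ by (5a).
   * Pad $h$ with zeros, and update the clocks, $h$ and all $z_{i',k}$ as in Sect. 4.2.
3. **return** $w_l$.

---

**Lemma 4.3** *If set $i$ is certified at time $l$, then $A_iw_l\notin B_i$.*

*Proof* By (C3), (C4) and Lemma 4.2(2), we have $\|A_iw_l-A_iw_{j-1}\|_\infty\le\eta$. By (C2), the point $A_iw_{j-1}$ is at distance greater than $\eta$ from $B_i$. □

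### 4.4 Counting histories

Fix an integer $N$, and run the algorithm until it returns or completes $N$ steps. The *history* $H$ is the sequence of outcomes of all visits and comparisons. Each initial part of the history determines which visit or comparison comes next, or that the run is over. In particular, $H$ determines the schedule, the clocks, the numbers $z_{i,k}(l)$ and the truth of (C1)–(C4). There are countably many histories.

Fix a history $H$ of positive probability with $m$ steps, of which $T$ are near visits. Define
$$J=\ln\frac1{\mathbb P(H)},\qquad V=\sum_{l=1}^mq_{i_l},\qquad U=\sum_{i,k}q_i\,c_{i,k}(m).$$
Let $R$ be the infimum of $\|\omega\|$ over all $\omega$ consistent with the schedule and the comparison outcomes of $H$. Consistency imposes no condition on the outcomes of visits.

**Lemma 4.4** *We have*
$$T\le\sum_{l\ \mathrm{near}}\ln(1/p_{i_l})\le J,\qquad R^2\le2J,\tag{9}$$
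$$U\le2^{-13}\theta J+\tfrac14V,\qquad V\le\tfrac43S+\tfrac2{45}\theta J.\tag{10}$$

*Proof* Hold the schedule of $H$ fixed and let $\omega$ be standard Gaussian. By Lemma 4.1(1), the vectors $\zeta_l$ are independent standard Gaussians. Every $\omega$ on which the algorithm produces $H$ satisfies $A_{i_l}\zeta_l\in B_{i_l}^\eta$ at each near visit. Hence $\mathbb P(H)\le\prod_{l\text{ near}}p_{i_l}$. Since $p_i\le1/e$, the first part of (9) follows. Every such $\omega$ is also consistent, so (G1) gives the second part.

Let $G=\sum_iq_i\tau_i^{-1}A_i^TA_i$. By (3b) and (4), $\|G\|\le2^{-14}\theta\eta^2/t$. Each $P_i$ has rank at most $t$, so
$$U=\sum_{l=1}^m\beta_l^2\Big(\operatorname{tr}(P_{i_l}G)+\frac{\operatorname{tr}G}d\Big)\le(t+1)\|G\|\sum_{l=1}^m\beta_l^2\le2^{-13}\theta\eta^2\Big(T+\frac{2^{11}V}{\theta\eta^2}\Big).$$
This proves the bound on $U$.

To bound $V$, classify each visit $l$ by the first of (C1)–(C4) that fails for set $i_l$ at time $l-1$.

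*Failure of (C1).* These visits contribute at most $S$ to $V$.

*Failure of (C2).* Each of these follows a different near visit to the same set. They contribute at most $T\max_iq_i\le2^{-31}\theta J$.

*Failure of (C3).* If $j$ is the previous visit to $i=i_l$, then one of the times $j,\dots,l-1$ has level 0 for some pair $(i,k)$. These ranges are disjoint for different visits to $i$. By (7), the contribution is at most $U$.

*Failure of (C4).* Let $M$ be the contribution of these visits, and take any consistent $\omega$. If $l$ is such a visit and $j$ is the previous visit to $i=i_l$, then Lemma 4.2(2) gives $|\langle x_{i,k},w_{l-1}-w_{j-1}\rangle|>\eta/2$ for some $k$. Since $\|x_{i,k}\|=1$ and $\beta_l,\beta_j\ge\delta_i$,
$$\beta_l^2\|P_iw_{l-1}\|^2+\beta_j^2\|P_iw_{j-1}\|^2\ge\frac{\delta_i^2\eta^2}8=\frac{2^8q_i}\theta.$$
Each visit appears in at most two of these inequalities. Summing them and using Lemma 4.1(3) gives $2^8M/\theta\le4\|\omega\|^2$. Taking the infimum over $\omega$ yields $M\le\theta R^2/64\le\theta J/32$.

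Altogether,
$$V\le S+(2^{-31}+2^{-13}+2^{-5})\theta J+\tfrac14V\le S+\tfrac1{30}\theta J+\tfrac14V,$$
which is the bound on $V$. □

Thus every long history is improbable. The next lemma shows that such histories are also improbable in total. We now regard $J$ and $V$ as functions of the random history.

**Lemma 4.5** *For every $N$, we have $\mathbb EJ\le10S/\theta$ and $\mathbb EV\le2S$.*

*Proof* Generate the outcomes by fresh coin tosses instead of from $\omega$, as follows. A visit to set $i$ is near with probability $q_i$. A comparison of level $r$ for a pair $(i,k)$ gives each of the two corrections with probability $q_i^r$, and accepts otherwise. Let $Q(H)$ be the probability of obtaining $H$ in this experiment. Then $\sum_HQ(H)\le1$.

We split $\ln(1/Q(H))$ into four parts, using $-\ln(1-v)\le1.1v$ for $0\le v\le0.1$.

* Near visits contribute $(1-\theta)\sum_{l\text{ near}}\ln(1/p_{i_l})\le(1-\theta)J$, by (9).
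* Corrections contribute $\sum r\ln(1/q_i)=\frac\theta8\sum r\lambda_i^2\le\frac\theta8R^2\le\frac\theta4J$, by Lemma 4.2(1) and (9).
* Clear visits contribute at most $2V$.
* Acceptances contribute at most $\sum_{i,k}c_{i,k}(m)\sum_{r\ge1}2.2\,(2q_i)^r\le5U$, by (7).

By (10),
$$2V+5U\le\tfrac{13}4V+5\cdot2^{-13}\theta J\le5S+\tfrac14\theta J.$$
Hence $\ln(1/Q(H))\le(1-\theta/2)J+5S$, or equivalently
$$\mathbb P(H)\,e^{\theta J/2}\le e^{5S}Q(H).$$
Summing over $H$ gives $\mathbb Ee^{\theta J/2}\le e^{5S}$. Jensen's inequality gives $\mathbb EJ\le10S/\theta$, and then (10) gives $\mathbb EV\le\frac43S+\frac49S\le2S$. □

**Theorem 4.6** (Spectral local lemma) *Suppose that the matrices $A_i$ have unit rows and that (3a) and (3b) hold. Then*
$$\mathbb P(A_ig\notin B_i\text{ for all }i)\ge e^{-10S/\theta}.$$
*Given membership tests for the sets $B_i^\eta$, a vector $w$ with $A_iw\notin B_i$ for all $i$ and $\|w\|\le(1+1/t)\sqrt d$ can be found in expected time polynomial in $n$, $t$, $d$ and $1/q_{\min}$.*

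*Proof* Let $N\to\infty$ in Lemma 4.5. By monotone convergence, Algorithm 1 makes at most $2S/q_{\min}$ steps in expectation, so it returns almost surely. By Lemma 4.3, its output avoids every $B_i$. By Fatou's lemma, the bound $\mathbb EJ\le10S/\theta$ also holds for the history of the complete run.

Fix a complete history $H$ with $m$ steps. With its schedule held fixed, $w_m$ is a standard Gaussian vector by Lemma 4.1(1). It avoids every $B_i$ whenever $\omega$ produces $H$. Therefore
$$\mathbb P(A_ig\notin B_i\text{ for all }i)\ge\mathbb P(H)=e^{-J}.$$
Some history has $J\le10S/\theta$, which proves the first assertion.

For the same fixed schedule, $\|w_m\|$ is a 1-Lipschitz function of $\omega$ with mean at most $\sqrt d$. By (G2) and Jensen's inequality,
$$s\big(\mathbb E[\,\|w_m\|\mid H\,]-\sqrt d\big)\le s^2/2+J\qquad\text{for all }s>0.$$
Thus $\mathbb E[\,\|w_m\|\mid H\,]\le\sqrt d+\sqrt{2J}$. Averaging over $H$, the output satisfies $\mathbb E\|w\|\le\sqrt d+\sqrt{20S/\theta}$. Taking the trace in (3b) gives $S\le2^{-31}\theta^2d/t^2$, so $\mathbb E\|w\|\le(1+\frac1{2t})\sqrt d$. By Markov's inequality, $\|w\|\le(1+1/t)\sqrt d$ with probability at least $1/(2t+2)$.

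Finally, restart the algorithm whenever its output is too long or it has not returned after $N=\lceil8(t+1)S/q_{\min}\rceil$ steps. The second event has probability at most $1/(4t+4)$, so each trial succeeds with probability at least $1/(4t+4)$.

It remains to bound the cost of a trial. Every clock increment is at least $q_{\min}/d$, so all levels are at most $\lceil\log_2(d/q_{\min})\rceil$. The vectors $u$ are obtained from (5a) by matrix multiplication. There are at most $ntN$ acceptances. By Lemma 4.2(1), there are at most $\|(g_0,\dots,g_N)\|^2$ corrections, and this bound has mean $d(N+1)$. Each trial therefore has polynomial expected cost. □

**Corollary 4.7** (Symmetric form) *Suppose that the $A_i$ have unit rows, $0<\eta\le1$, $0<p\le e^{-2}$, and $\mathbb P(A_ig\in B_i^\eta)\le p$ for all $i$. If*
$$p\,\ln^3(1/p)\;t\,D\le2^{-33}\eta^4,\tag{11}$$
*then all the events $A_ig\in B_i$ are avoided with probability at least $\exp(-28\,np\ln(1/p))$. The algorithmic conclusion of Theorem 4.6 holds with $q_{\min}=ep$.*

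*Proof* Take $p_i=p$ and $\theta=1/\ln(1/p)$. Then $q_i=ep\le1/e$, and (11) implies (3b). □

The bad sets are arbitrary, so the lemma has uses outside classification. For example, when a given family of lengths is to be preserved, it replaces the factor $\ln n$ in the lemma of Johnson and Lindenstrauss (1984) by a spectral quantity.

**Corollary 4.8** *Let $v_1,\dots,v_n$ be unit vectors whose Gram matrix has norm $D$, and let $0<\varepsilon\le1/2$. For some $t=O(\varepsilon^{-2}\ln(D/\varepsilon))$, there is a linear map $L$ into $\mathbb R^t$ with $|\,\|Lv_i\|-1|\le\varepsilon$ for all $i$.*

*Proof* Take $x_{i,k}=e_k\otimes v_i$, so that $A_iW=Wv_i$ for a matrix $W$ with $t$ rows. The parameter in (2) equals $D$. Let $B_i=\{z:|\,\|z\|/\sqrt t-1|>\varepsilon\}$ and $\eta=\varepsilon/2$. By concentration of the Gaussian norm, we may take $p=2e^{-c\varepsilon^2t}$ with an absolute constant $c>0$. Then (11) holds for $t=\lceil C\varepsilon^{-2}\ln(D/\varepsilon)\rceil$ with a large absolute constant $C$. Put $L=W/\sqrt t$, where $W$ avoids all bad sets. □

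## 5 Selection methods

We apply Algorithm 1 in two ways. The first ignores the labels until the selection is made. The second starts from a hyperplane that has already been fitted to them.

### 5.1 Selection for arbitrary labels

**Theorem 5.1** *Consider $n$ sets of $t$ unit vectors in $\mathbb R^d$, with parameters $D$ and $\Lambda$ as in (2). Let $\gamma\ge0$ satisfy*
$$D\;\Phi(\gamma)^{t/\Lambda}\le2^{-36}\,t^{-8}.\tag{12}$$
*Then, in expected time polynomial in $n$, $t$ and $d$, one can find $w$ with $\|w\|\le(1+1/t)\sqrt d$ such that*
$$\max_k\,\langle w,x_{i,k}\rangle>\gamma\quad\text{and}\quad\min_k\,\langle w,x_{i,k}\rangle<-\gamma,\qquad i=1,\dots,n.$$
*Consequently, for every labeling, the hyperplane $(w,0)$ separates a selection with margin greater than $\frac{t}{t+1}\cdot\frac{\gamma}{\sqrt d}$.*

*Proof* Take $\eta=1/t$, $p=2^{-33}t^{-8}/D$, and
$$B_i=\{z:\max_kz_k\le\gamma\}\cup\{z:\min_kz_k\ge-\gamma\}.$$
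The set $B_i^\eta$ has the same form with $\gamma+\eta$ in place of $\gamma$, so membership is easy to test. On $[0,\infty)$ the derivative of $\ln\Phi$ is less than $0.8$. By (G3) and (12),
$$\mathbb P(A_ig\in B_i^\eta)\le2\,\Phi(\gamma+1/t)^{t/\Lambda}\le2e^{0.8}\,\Phi(\gamma)^{t/\Lambda}\le p.$$
Also $p\ge\Phi(\gamma)^{t/\Lambda}\ge2^{-t}$, so $\ln(1/p)\le t$. Hence $p\ln^3(1/p)\,tD\le2^{-33}t^{-4}$, which is (11). Since $1/p\le2^{33}nt^9$, Corollary 4.7 produces $w$ in expected polynomial time. Given the labels, select from $X_i$ a vector that maximizes $y_i\langle w,x_{i,k}\rangle$. □

One hyperplane, computed without the labels, serves all $2^n$ labelings. Under (12), perfect separation of the selected vectors with this margin is therefore no evidence that the labels are related to the data. This supports the use of a random-label baseline by Seref et al. (2009), and it requires no probabilistic model for the pattern vectors.

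### 5.2 Rounding a soft selection

The soft selection problem of Seref et al. (2009) returns a hyperplane that may violate some constraints of (1). The local lemma gives a sufficient condition for repairing all of them.

**Corollary 5.2** *Let $(\bar w,b)$ be a hyperplane and let $\sigma>0$. Suppose that there are $0<\eta\le1$, $0<\theta<1$ and positive numbers*
$$p_i\ge\mathbb P\Big(\max_k\ y_i(\langle\bar w+\sigma g,x_{i,k}\rangle+b)\le1+\sigma\eta\Big)$$
*such that the numbers $q_i=p_i^{1-\theta}$ are at most $1/e$ and satisfy (3b). Then a feasible solution $(w,b)$ of (1) with $\|w-\bar w\|\le\sigma(1+1/t)\sqrt d$ can be found in expected time polynomial in $n$, $t$, $d$ and $1/q_{\min}$.*

*Proof* Apply Theorem 4.6 to $B_i=\{z:\max_ky_i(\langle\bar w,x_{i,k}\rangle+b+\sigma z_k)\le1\}$, and add $\sigma$ times its output to $\bar w$. □

## 6 Sharpness of the results

### 6.1 The separability threshold

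**Theorem 6.1** *The threshold for orthonormal sets satisfies*
$$2^{-36}\,\frac{2^t}{t^8}\le D^*(t)\le\Big(\frac4e+o(1)\Big)\frac{2^t}t.$$

*Proof* Combine Theorem 5.1, for $\Lambda=1$ and $\gamma=0$, with Corollary 3.3. □

Up to a polynomial factor in $t$, arbitrary angles between the sets are thus no worse than the coordinate directions of a Boolean formula. For each fixed integer $\Lambda$ and $t$ divisible by $\Lambda$, Theorems 3.2 and 5.1 show in the same way that the exponent $t/\Lambda$ is correct.

### 6.2 The worst-case margin

Let $\Gamma(t,D_0)$ be the infimum of $\rho\sqrt d$ over all $n$, all $d$ and all labeled instances in $\mathbb R^d$ with orthonormal sets of size $t$ and $D\le D_0$.

**Theorem 6.2** *For every fixed $0<a<\ln2$,*
$$\lim_{t\to\infty}\Gamma(t,e^{at})=\Phi^{-1}(e^{-a}).$$
*The algorithm of Theorem 5.1 achieves this normalized margin, up to $o(1)$, on every such instance.*

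*Proof* Write $\gamma_a=\Phi^{-1}(e^{-a})>0$. If $0\le\gamma<\gamma_a$, then $e^{at}\Phi(\gamma)^t$ decays exponentially, so (12) holds for all large $t$. Theorem 5.1 gives the lower bound and the algorithmic claim.

For the upper bound, fix $\gamma>\gamma_a$ and $0<\varepsilon<1$. Let $d=t^2$ and $m=\lfloor e^{at}/2\rfloor$. Choose $X_1,\dots,X_m$ independently and uniformly among the orthonormal $t$-tuples of $\mathbb R^d$. Include each $X_j$ with label $1$ and each $-X_j$ with label $-1$. Every set contributes a projection to the sum in (2), so $D\le2m\le e^{at}$.

Fix a unit vector $w$. Its inner products with $X_j$ are distributed as $(Z_1,\dots,Z_t)/\|Z\|$, where $Z$ is standard Gaussian in $\mathbb R^d$. The events
$$\max_{k\le t}Z_k\le\gamma\qquad\text{and}\qquad\sum_{k>t}Z_k^2\ge\frac d{(1+\varepsilon)^2}$$
are independent, and the second has probability at least $1/2$ for large $t$. Hence, with probability at least $\Phi(\gamma)^t/2$,
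$$\max_{x\in X_j}\langle w,x\rangle\le(1+\varepsilon)\gamma/\sqrt d.\tag{13}$$

The unit sphere has an $(\varepsilon/\sqrt d)$-net with at most $(3t/\varepsilon)^{t^2}$ points. The probability that some net point satisfies (13) for no $j$ is at most
$$(3t/\varepsilon)^{t^2}\exp\big(-m\,\Phi(\gamma)^t/2\big).$$
This tends to zero, because $m\,\Phi(\gamma)^t$ grows exponentially in $t$. So there is an instance in which every unit vector $w$ has an index $j$ with
$$\max_{x\in X_j}\langle w,x\rangle\le\big((1+\varepsilon)\gamma+\varepsilon\big)/\sqrt d.$$
On the pair $X_j,-X_j$, the hyperplane $(w,b)$ achieves $\max_{x\in X_j}\langle w,x\rangle-|b|$. Therefore $\rho\sqrt d\le(1+\varepsilon)\gamma+\varepsilon$. Let $\varepsilon\to0$ and $\gamma\to\gamma_a$. □

## 7 Conclusion

We have proved an algorithmic local lemma for Gaussian measure in which dependence is measured by an eigenvalue. It applies even when all pairs of events are dependent, as long as the slightly enlarged events satisfy the spectral condition (3). The proof resamples subspaces, tracks their side effects with a perceptron, and bounds the number of repeated tests through a weak resampling after each successful one.

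For the selective SVM with orthonormal sets, the lemma locates the transition from guaranteed, efficiently computable separation to $\mathcal{NP}$-hardness at $D=2^t/t^{\Theta(1)}$. It also gives the exact asymptotic worst-case margin for $D\le e^{at}$ with $0<a<\ln2$. This margin is available under any labeling, so it measures what selection alone can produce. The algorithm attains the worst-case value, but it does not maximize the margin of each individual instance.

Two questions remain open. We do not know whether $D^*(t)$ has the same order $2^t/t$ as the threshold for Boolean formulas. We also do not know whether the enlargement by $\eta$ can be dispensed with when the bad sets are convex.
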